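\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\medskip}
\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{A Sharp Comparison of the Randomized and Barycentric Proximal Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf AMS 2020 Subject Classification:} 47H05, 47H09, 47J25, 65K05

\begin{abstract}
A common zero of several maximal monotone operators can be sought by
averaging their resolvents or by applying one resolvent at random. We
determine how far apart the errors of these two methods can be after
the same number of steps. If $a$ is the relative error of the averaged
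method and $b$ is the root mean square relative error of the randomized
method, then $(a-b)^2+\max\{a,b\}^2\leq 1$, and the attainable pairs
are dense in this symmetric region. Consequently, on every problem and
with no regularity assumption, the two methods have the same worst-case
halving time up to a factor of $8$ and the same polynomial rates. The
known one-step advantage of averaging does not persist: for four
half-planes, the randomized method can have a strictly better linear
rate.
\end{abstract}

\section{Introduction}

Let $T_1,\ldots,T_m$ be maximal monotone operators on a real Hilbert
space $\HH$, and consider the problem
\begin{equation}\label{problem}
\mbox{Find } x\in S:=\bigcap_{i=1}^m T_i^{-1}(0),
\end{equation}
which we always assume has a solution. Fix $\lambda>0$ and write
$J_i=(I+\lambda T_i)^{-1}$ for the resolvents. The {\em barycentric
proximal method} of \cite{LL99} is the iteration
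\begin{equation}\label{bary}
x_{k+1}=\bar J x_k,\qquad \bar J:=\frac1m\sum_{i=1}^m J_i,
\end{equation}
and the {\em randomized proximal method} of \cite{Lev09} is
\begin{equation}\label{rand}
X_{k+1}=J_{i_k}X_k,
\end{equation}
where $i_0,i_1,\ldots$ are independent and uniform on $\{1,\ldots,m\}$.
When both start at $x$, we denote their errors by
$$
a_k(x)=d(x_k,S),\qquad b_k(x)=\big(\E\, d(X_k,S)^2\big)^{1/2}.
$$

Leventhal \cite{Lev09} obtained a linear rate for Algorithm \ref{rand}
from metric subregularity. He transferred it to Algorithm \ref{bary}
through Jensen's inequality, which gives $a_1\leq b_1$, and concluded
that averaging is no slower than sampling. That argument compares the
two methods over one step. Afterwards they occupy different points, and
for nonlinear operators $x_k$ need not be the mean of $X_k$. We
therefore ask which pairs $(a_k,b_k)$ can actually occur.

The answer is symmetric in the two methods. We show that
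$$
\big(a_k(x)-b_k(x)\big)^2+\max\{a_k(x),b_k(x)\}^2\leq d(x,S)^2
$$
and that, up to taking a closure, this is the only restriction. For
instance, when either method has reached $S$, the other has error at
most $d(x,S)/\sqrt2$. The inequality is independent of $k$, $m$,
$\lambda$ and the operators, so it can be iterated to transfer
convergence rates in both directions.

Section \ref{background} collects what we need about resolvents and
metric subregularity. In Section \ref{rates}, we prove the inequality
and its sharpness, derive the equivalence of rates, and give an example,
satisfying all the assumptions of \cite{Lev09}, in which sampling is
strictly faster than averaging.

\section{Background and Notation}\label{background}

Let $J$ map a subset of $\HH$ into $\HH$ and put $G=I-J$. The mapping
$J$ is {\em firmly non-expansive} when the quantity
\begin{equation}\label{slack}
\Gamma(x,y):=\|x-y\|^2-\|Jx-Jy\|^2-\|Gx-Gy\|^2
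\end{equation}
is non-negative for all $x,y$ in its domain. Expanding the squares shows
that this is equivalent to
\begin{equation}\label{coco}
\langle x-y,Gx-Gy\rangle\geq\|Gx-Gy\|^2,
\end{equation}
and also to non-expansivity of $2J-I$. By Minty's theorem, the firmly
non-expansive mappings defined on all of $\HH$ are exactly the
resolvents $(I+\lambda T)^{-1}$ of maximal monotone operators (see
\cite[Ch.~23]{BC17}). Kirszbraun's theorem says that a non-expansive
mapping from a subset of $\HH$ into $\HH$ has a non-expansive extension
to $\HH$. Applying it to $2J-I$ gives the following standard fact.

\begin{prop}[{\cite[Ch.~23]{BC17}}]\label{extension}
Every firmly non-expansive mapping from a non-empty subset of $\HH$ into
$\HH$ is a restriction of $(I+\lambda T)^{-1}$ for some maximal monotone
operator $T$.
\end{prop}

The set $S$ is closed and convex, and we write $P_S$ for the projection
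onto it. Each $J_i$ is non-expansive and fixes every point of $S$, so no
step of either algorithm increases the distance to any point of $S$.
Hence both algorithms leave invariant every ball centered in $S$, and
the sequences $d(x_k,S)$ and $d(X_k,S)$ are non-increasing. Moreover,
$\|x_l-x_k\|\leq 2d(x_k,S)$ for $l\geq k$, and likewise for $X_k$. It
follows that $a_k(x)\to0$ if and only if $x_k$ converges in norm to a
point of $S$. By bounded convergence, $b_k(x)\to0$ if and only if $X_k$
does so almost surely.

A set-valued mapping $F$ is {\em metrically subregular} at
$\bar x\in F^{-1}(0)$ for $0$ if
$d(x,F^{-1}(0))\leq\gamma\, d(0,F(x))$ on a neighborhood of $\bar x$ for
some $\gamma>0$. The infimum of such $\gamma$ is the {\em modulus}. The
assumptions of \cite{Lev09}, at a point $\bar x\in S$, are these:
\begin{enumerate}
\item[(H1)] each $T_i$ is metrically subregular at $\bar x$ for $0$,
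with modulus less than $\bar\gamma$;
\item[(H2)] the mapping $x\mapsto\prod_i\big(T_i^{-1}(0)-x\big)$ is
metrically subregular at $\bar x$ for $0$;
\item[(H3)] $\lambda^2>3\bar\gamma^2$.
\end{enumerate}
They yield an explicit $q<1$ with $a_1(x)\leq b_1(x)\leq q\,d(x,S)$ near
$\bar x$. None of our upper bounds uses them.

\section{Randomization, Averaging and Convergence Rates}\label{rates}

The one-step comparison $a_1\leq b_1$ appears for projections in
\cite{LL10} and for resolvents in \cite{Lev09}. If the resolvents are
affine, then $x_k=\E X_k$, so $a_k\leq b_k$ for every $k$. For nonlinear
problems, the approach has been to bound each method separately in terms
of a common regularity constant. This is done for projections and all
batch sizes in \cite{NRP19}, and for gradient steps in \cite{MBB18}.
More general error bounds for randomized fixed point iterations are
treated in \cite{YJLY26}. Hermer, Luke and Sturm \cite{HLS19}, following
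the deterministic results of \cite{LTT20}, showed that the error bound
\begin{equation}\label{eb}
d(x,S)^2\leq\frac{\kappa}{m}\sum_{i=1}^m\|x-J_ix\|^2
\end{equation}
is necessary as well as sufficient for a geometric decrease of the
expected error at each step. It gives
$b_1(x)^2\leq(1-1/\kappa)\,d(x,S)^2$.

One can pass from one method to the other through Inequality \ref{eb},
but with a quadratic loss. If Algorithm \ref{bary} always halves the
error within $\tau$ steps, then $d(x,S)\leq2\tau\|x-\bar Jx\|$, because
its step lengths are non-increasing. Thus $\kappa=4\tau^2$ is
admissible, and Algorithm \ref{rand} halves the error within $O(\tau^2)$
steps. The loss is inherent in one-step estimates. Indeed, take $m=1$
and $J_1=(I+R)/2$, where $R$ is the nilpotent shift on $\R^n$. The
binomial theorem gives $\|J_1^{2n}\|\leq1/2$, while
$\|J_1\|=\cos\frac{\pi}{2n+1}$ differs from $1$ by only $O(n^{-2})$.

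We instead compare the trajectories themselves. The following result
says that any growth in the mean squared distance between them is paid
for by the progress of the barycentric method, and also by the progress
of the randomized method.

\begin{prop}\label{onestep}
Let $x,y\in\HH$ and $z\in S$, and let $i$ be uniform on
$\{1,\ldots,m\}$. Then
\begin{align}
\E\|J_iy-\bar Jx\|^2+\|\bar Jx-z\|^2&\leq\|y-x\|^2+\|x-z\|^2,
\label{first}\\
\E\|J_iy-\bar Jx\|^2+\E\|J_iy-z\|^2&\leq\|y-x\|^2+\|y-z\|^2.
\label{second}
\end{align}
\end{prop}

\pf Consider the random vectors $g=y-J_iy$ and $h=x-J_ix$. Let
$\bar g,\bar h$ be their means, and put $\tilde g=g-\bar g$ and
$\tilde h=h-\bar h$. Since $J_iy-\bar Jx=(y-x)-(g-\bar h)$, Inequality
\ref{coco} gives
\begin{align*}
\E\|J_iy-\bar Jx\|^2-\|y-x\|^2
&=\E\|g-\bar h\|^2-2\E\langle y-x,g-h\rangle\\
&\leq\E\|g-\bar h\|^2-2\E\|g-h\|^2\\
&=\E\|\tilde g\|^2-2\E\|\tilde g-\tilde h\|^2-\|\bar g-\bar h\|^2\\
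&\leq\E\|\tilde g\|^2-2\E\|\tilde g-\tilde h\|^2=:Q.
\end{align*}
Applying Inequality \ref{coco} to the pairs $(x,z)$ and $(y,z)$, we get
\begin{align*}
\|\bar Jx-z\|^2-\|x-z\|^2&\leq\|\bar h\|^2-2\E\|h\|^2
\leq-2\E\|\tilde h\|^2,\\
\E\|J_iy-z\|^2-\|y-z\|^2&\leq-\E\|g\|^2\leq-\E\|\tilde g\|^2.
\end{align*}
Both claims now follow by addition, because
$$
Q-2\E\|\tilde h\|^2=-\E\|\tilde g-2\tilde h\|^2,\qquad
Q-\E\|\tilde g\|^2=-2\E\|\tilde g-\tilde h\|^2 .
$$
\finpf

\begin{thm}\label{main}
Let Algorithms \ref{bary} and \ref{rand} start at the same point $x$.
Then, for every $k$,
\begin{equation}\label{region}
\big(a_k(x)-b_k(x)\big)^2\leq\E\|X_k-x_k\|^2
\leq d(x,S)^2-\max\{a_k(x),b_k(x)\}^2 .
\end{equation}
\end{thm}

\pf Let $z=P_Sx$. Condition on $X_k$ and apply Proposition
\ref{onestep} to the points $x_k$ and $X_k$. This shows that both
$$
\E\|X_k-x_k\|^2+\|x_k-z\|^2
\quad\mbox{and}\quad
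\E\|X_k-x_k\|^2+\E\|X_k-z\|^2
$$
are non-increasing in $k$. Both equal $d(x,S)^2$ at $k=0$, which gives
the right-hand inequality. For the left-hand one, the triangle
inequality in $L^2$ and the $1$-Lipschitz continuity of $d(\cdot,S)$
give
$$
\big(a_k(x)-b_k(x)\big)^2\leq\E\big(d(X_k,S)-d(x_k,S)\big)^2
\leq\E\|X_k-x_k\|^2 .
$$
\finpf

Bounding the gap between an iteration and an averaged version of it by
a variance goes back at least to Chernoff's $\sqrt n$-lemma
\cite{Che68}. Here the bound does not grow with the number of steps.

We next show that Theorem \ref{main} is a complete answer. Call
$(a_k(x),b_k(x))/d(x,S)$ an {\em attainable pair} if it arises from some
instance of Problem \ref{problem}, some $x\notin S$ and some $k$. The
proof prescribes the resolvents along the desired orbits and then
extends them, a device familiar from \cite{GL75} and from performance
estimation \cite{RTBG20}.

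\begin{thm}\label{sharp}
The closure of the set of attainable pairs is
$$
\Omega=\big\{(a,b)\in[0,1]^2:\ (a-b)^2+\max\{a,b\}^2\leq1\big\}.
$$
This remains true if we require that $\HH$ be finite-dimensional and
that every $T_i$ be strongly monotone, in which case {\rm (H1)} and
{\rm (H2)} hold for some $\bar\gamma$.
\end{thm}

\pf Attainable pairs lie in $\Omega$ by Theorem \ref{main}. For the
converse, put
$$
A=1-a^2,\qquad B=1-b^2,\qquad\Delta=(a-b)^2 .
$$
The pairs with $\Delta<\min\{A,B\}$ are dense in $\Omega$, as one sees
by scaling towards the origin, so we fix such a pair. We will make each
method follow its own curve, with the randomness acting in auxiliary
coordinates.

\medskip\noindent{\em Step 1: the noise levels.} We claim that there are
$\sigma_1,\sigma_2>0$ with
\begin{equation}\label{sigma}
2\sigma_1^2<A,\qquad\sigma_2^2<B,\qquad
\Delta<\sigma_2^2-2(\sigma_2-\sigma_1)^2 .
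\end{equation}
It is enough to obtain the first two inequalities in non-strict form,
since both numbers can then be decreased slightly. If $B\geq2A$, take
$\sigma_1^2=A/2$ and $\sigma_2=2\sigma_1$; the third inequality becomes
$\Delta<A$. If $A\geq2B$, take $\sigma_1^2=\sigma_2^2=B$; it becomes
$\Delta<B$.

In the remaining case, take $\sigma_1^2=A/2$ and $\sigma_2^2=B$. The
third inequality becomes $\Delta+A+B<2\sqrt{2AB}$. Since
$\Delta+A+B=2(1-ab)$ and $(1-ab)^2=AB+\Delta$, this is equivalent to
$\Delta<AB$. In the present case $(2A-B)(2B-A)>0$, that is,
$2(A-B)^2<AB$. If $(a+b)^2\geq1/2$, then
$\Delta=(A-B)^2/(a+b)^2<AB$. Otherwise
$\Delta<1/2<1-a^2-b^2\leq AB$. This proves the claim.

\medskip\noindent{\em Step 2: two curves.} Fix $\delta\in(0,1/2)$ and
let $L=1/(4\delta^2\min\{A,B\})$, so that $L>1$. Let
$\phi(t)\in L^2(\R)$ be the function $r\mapsto e^{-2L(r-t)^2}$,
normalized to have norm one. Then $\phi$ is a smooth curve, and
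$$
\langle\phi(t),\phi(s)\rangle=K:=e^{-L(t-s)^2}.
$$
Write $(\alpha_1,A_1)=(a,A)$ and $(\alpha_2,A_2)=(b,B)$. For $p=1,2$ and
$t\in[\delta,1-\delta]$, define
$$
y_p(t)=\big(\sqrt{1-t}\,\phi(t),\ \alpha_p\sqrt t\,\phi(t)\big)
\in L^2(\R)\times L^2(\R).
$$
Then $\|y_p(t)\|^2=1-A_pt$, and $F_{pq}(t,s):=\|y_p(t)-y_q(s)\|^2$
equals
$$
2-A_pt-A_qs-2K\Big(\sqrt{(1-t)(1-s)}+\alpha_p\alpha_q\sqrt{ts}\Big).
$$
The derivative $D=\partial_t+\partial_s$ annihilates $K$, so
$$
DF_{pq}=-A_p-A_q+K\Big(\frac{2-t-s}{\sqrt{(1-t)(1-s)}}
-\alpha_p\alpha_q\frac{t+s}{\sqrt{ts}}\Big).
$$
The second fraction is at least $2$. The first equals
$$
2+\frac{(\sqrt{1-t}-\sqrt{1-s})^2}{\sqrt{(1-t)(1-s)}}
\leq2+\frac{(t-s)^2}{4\delta^2}.
$$
Using $K(t-s)^2\leq(1-K)/L$ and
$2-2\alpha_p\alpha_q=A_p+A_q+(\alpha_p-\alpha_q)^2$, we obtain
$$
DF_{pq}\leq K(\alpha_p-\alpha_q)^2-(1-K)\big(A_p+A_q-\min\{A,B\}\big).
$$
Since $L>1$ and $|t-s|\leq1$, we have $1-K\geq(t-s)^2/2$. Therefore
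\begin{equation}\label{curves}
DF_{12}\leq\Delta,\qquad DF_{pp}\leq-\tfrac12A_p(t-s)^2 .
\end{equation}

\medskip\noindent{\em Step 3: the operators.} For a large integer $N$,
let $\eta=(1-2\delta)/N$ and $c=(1-\eta\sigma_2^2/\delta^2)^{1/2}$. For
$0\leq k\leq N$, put
$$
t_k=\delta+k\eta,\qquad u_k=y_1(t_k),\qquad v_k=y_2(t_k).
$$
Let $V$ be the span of these vectors and let $\HH=V\times\R^n$, with $n$
to be chosen later. We use $m=2n$ mappings, indexed by the signed
coordinate vectors $e\in\{\pm e_1,\ldots,\pm e_n\}$. Set $J_e(0)=0$ and,
for $0\leq k<N$,
\begin{align*}
J_e(u_k,0)&=\big(u_{k+1},\ \sqrt\eta\,\sigma_1e\big),\\
J_e(v_k,w)&=\big(v_{k+1},\ cw+\sqrt\eta\,\sigma_2e\big)
\qquad\mbox{whenever }\|w\|=\delta\mbox{ and }w\perp e.
\end{align*}
The listed arguments are distinct, because $\|u_k\|$ and $\|v_k\|$ are
positive and strictly decreasing. By the choice of $c$, we have
$\|cw+\sqrt\eta\,\sigma_2e\|=\delta$.

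We check that $J_e$ is firmly non-expansive where it has been defined.
Let $M$ bound the first and second derivatives of $y_1$ and $y_2$ on
$[\delta,1-\delta]$. Then
$$
\|u_{k+1}-u_k\|\leq M\eta,\qquad
\|(u_{j+1}-u_j)-(u_{k+1}-u_k)\|\leq M\eta|t_j-t_k|,
$$
and the same bounds hold for the $v_k$. Also $1-c=O(\eta)$ and
$(1-c^2)\delta^2=\eta\sigma_2^2$. Integrating Inequalities \ref{curves}
along the segment from $(t_j,t_k)$ to $(t_{j+1},t_{k+1})$, we find that
the quantity $\Gamma$ of Equation \ref{slack} satisfies
\begin{align*}
\Gamma\big((u_k,0),0\big)&\geq\eta(A-2\sigma_1^2)-O(\eta^2),\\
\Gamma\big((v_k,w),0\big)&\geq\eta(B-\sigma_2^2)-O(\eta^2),\\
\Gamma\big((u_j,0),(v_k,w)\big)&\geq
\eta\big(\sigma_2^2-2(\sigma_2-\sigma_1)^2-\Delta\big)-O(\eta^2),\\
\Gamma\big((u_j,0),(u_k,0)\big)&\geq
\big(\tfrac12A\eta-M^2\eta^2\big)(t_j-t_k)^2,\\
\Gamma\big((v_j,w),(v_k,w')\big)&\geq
\big(\tfrac12B\eta-M^2\eta^2\big)(t_j-t_k)^2+2c(1-c)\|w-w'\|^2 .
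\end{align*}
The implied constants depend only on $M$, $\delta$ and $\sigma_2$. By
Inequalities \ref{sigma}, we may fix $N$, independently of $n$, so that
all five right-hand sides are non-negative. Now choose
$n\geq N^2/\delta$, and use Proposition \ref{extension} to extend each
$J_e$ to the resolvent of a maximal monotone operator on $\HH$.

\medskip\noindent{\em Step 4: the orbits.} Let $x=(u_0,0)$. The vectors
$e$ sum to zero, so Algorithm \ref{bary} started at $x$ gives
$x_k=(u_k,0)$ for $k\leq N$. Thus
$$
\|x\|^2=1-A\delta,\qquad\|x_N\|^2=a^2+A\delta .
$$
Run Algorithm \ref{rand} from $x$ and from $(v_0,\delta e_1)$ with the
same random choices, and call the iterates $X_k$ and $Y_k$. By
non-expansivity, $\|X_N\|\leq1$ and
$\|X_N-Y_N\|^2\leq\Delta\delta+\delta^2$. With probability at least
$1-N^2/n\geq1-\delta$, the first $N$ choices of $e$ are orthogonal to
each other and to $e_1$. On this event, induction gives $Y_k=(v_k,w_k)$
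for $k\leq N$, where $w_k$ has norm $\delta$ and lies in the span of
$e_1$ and the first $k$ choices. In particular,
$\|Y_N\|^2=b^2+B\delta+\delta^2$ on this event. Hence, as $\delta\to0$,
$$
\|x\|\to1,\qquad\|x_N\|\to a,\qquad\E\|X_N\|^2\to b^2 .
$$

Finally, replace each $J_e$ by $\theta J_e$, where $\theta=1-\delta/N$.
This moves $x_N$ and $X_N$ by at most $\delta$. For any $y,y'\in\HH$,
the vector $\xi=\theta J_ey-\theta J_ey'$ satisfies
$$
\langle\xi,\,y-y'-\xi\rangle\geq(\theta^{-1}-1)\|\xi\|^2 ,
$$
so $\theta J_e$ is the resolvent of a maximal and strongly monotone
operator. The only zero of this operator is the origin. Thus $S=\{0\}$,
distances to $S$ are norms, and $(a,b)$ is a limit of attainable pairs.
\finpf

In particular, the randomized method may have all but solved the problem
at a time when the barycentric error is still $70\%$ of its initial
value, and the reverse can also happen. However, neither method can
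stall while the other advances. Solving Inequality \ref{region} for the
larger error gives
\begin{equation}\label{solved}
b_k(x)\leq\frac{a_k(x)+\sqrt{2d(x,S)^2-a_k(x)^2}}{2}
\leq\frac{d(x,S)}{\sqrt2}+\frac{a_k(x)}2 ,
\end{equation}
and the same holds with $a_k$ and $b_k$ exchanged. (If $b_k\leq a_k$,
the first inequality is immediate from $a_k(x)\leq d(x,S)$.)

To turn this into a statement about rates, let $U$ be a closed ball
centered at a point of $S$, or the whole space. Define the {\em halving
time} of Algorithm \ref{bary} on $U$ by
$$
\tau_a=\inf\big\{k:\ a_k(x)\leq\tfrac12d(x,S)\mbox{ for all }x\in U\big\},
$$
and its worst-case error by $a_k^*=\sup_{x\in U}a_k(x)$. Define $\tau_b$
and $b_k^*$ in the same way for Algorithm \ref{rand}.

\begin{thm}\label{equiv}
For every instance of Problem \ref{problem}, the following hold.
\begin{enumerate}
\item The halving times satisfy $\tau_b\leq8\tau_a$ and
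$\tau_a\leq8\tau_b$.
\item Suppose $U$ is a ball. Let $(\omega_k)_{k\geq1}$ be a positive
sequence such that $k^p\omega_k$ is non-decreasing for some $p>0$. Then
$a_k^*=O(\omega_k)$ if and only if $b_k^*=O(\omega_k)$.
\item Algorithm \ref{bary} converges in norm to a point of $S$ from
every starting point in $U$ if and only if Algorithm \ref{rand} does so
almost surely from every starting point in $U$.
\end{enumerate}
\end{thm}

\pf Both algorithms leave $U$ invariant, and restarting them at time $j$
gives
\begin{equation}\label{restart}
a_{j+l}(x)=a_l(x_j),\qquad b_{j+l}(x)^2=\E\,b_l(X_j)^2 .
\end{equation}

Suppose $l=\tau_a$ is finite. The function
$t\mapsto(t+\sqrt{2-t^2})/2$ increases on $[0,1]$, so Inequality
\ref{solved} gives $b_l(y)\leq\rho\,d(y,S)$ for all $y\in U$, where
$\rho=(1+\sqrt7)/4$. By Equation \ref{restart},
$b_{8l}(x)\leq\rho^8d(x,S)$ on $U$. Since $\rho^2<0.84$ and
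$0.84^4<1/2$, we conclude that $\tau_b\leq8\tau_a$. Exchanging the
methods gives the other half of the first assertion.

For the remaining assertions, combine Equation \ref{restart} with the
second bound in Inequality \ref{solved} and Minkowski's inequality:
\begin{equation}\label{recur}
b_{j+l}(x)\leq\frac{b_j(x)}{\sqrt2}
+\frac{\big(\E\,a_l(X_j)^2\big)^{1/2}}2,\qquad
a_{j+l}(x)\leq\frac{a_j(x)}{\sqrt2}+\frac{b_l(x_j)}2 .
\end{equation}
We use the first of these to pass from Algorithm \ref{bary} to Algorithm
\ref{rand}. The converse implications follow from the second in the same
way.

Suppose $a_k^*\leq C\omega_k$ for all $k\geq1$. Choose
$\epsilon\in(0,1/4)$ so small that $q:=(1-2\epsilon)^{-p}/\sqrt2<1$.
Given $k\geq1/\epsilon$, put $l=\lceil\epsilon k\rceil$ and $j=k-l$.
Then $(1-2\epsilon)k\leq j<k$ and $\epsilon k\leq l<k$, so
$\omega_j\leq(1-2\epsilon)^{-p}\omega_k$ and
$\omega_l\leq\epsilon^{-p}\omega_k$. Inequality \ref{recur} now gives
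$$
\frac{b_k^*}{\omega_k}\leq q\,\frac{b_j^*}{\omega_j}
+\frac{C}{2\epsilon^p}.
$$
Each $b_k^*$ is finite because $U$ is bounded. By induction on $k$, the
ratios $b_k^*/\omega_k$ are bounded, which proves the second assertion.

Finally, suppose $a_l(y)\to0$ for every $y\in U$. Fix $x\in U$ and let
$b_\infty=\lim_kb_k(x)$. Since $X_j$ takes finitely many values, letting
$l\to\infty$ in Inequality \ref{recur} gives
$b_\infty\leq b_j(x)/\sqrt2$. Letting $j\to\infty$ gives $b_\infty=0$.
By the remarks in Section \ref{background}, this proves the third
assertion.
\finpf

The first assertion replaces the quadratic comparison described at the
start of this section with a linear one. A barycentric step uses $m$
resolvents, so the ratio between the numbers of resolvent evaluations
that the two methods need to halve the worst-case error lies between
$m/8$ and $8m$ whenever these numbers are finite. The theorem also
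applies to mini-batches. Averaging $r$ independently sampled resolvents
is Algorithm \ref{rand} for the $m^r$ firmly non-expansive mappings
$\frac1r(J_{i_1}+\cdots+J_{i_r})$, which have the same mean $\bar J$ and
the same common fixed points. Hence every batch size has a halving time
within a factor of $8$ of $\tau_a$.

Restarting one process from the orbit of another is the idea behind the
asymptotic equivalence theorems of \cite{Pas81}, \cite{Gul91} and
\cite{AP09}, which relate deterministic proximal iterations to
continuous flows. The third assertion is a stochastic result of the same
type. Norm convergence can fail even for two projections \cite{Hun04,
BMR04}, but sufficient conditions for it now carry over to Algorithm
\ref{rand}. We give one example.

\begin{cor}\label{odd}
If $T_i(-x)=-T_i(x)$ for all $i$ and $x$, then Algorithm \ref{rand}
converges in norm almost surely from every starting point.
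\end{cor}

\pf The mapping $\bar J$ is odd and firmly non-expansive. By a theorem
of Baillon, Bruck and Reich \cite{BBR78}, the iterates of any such
mapping on $\HH$ converge in norm to a fixed point. The fixed points of
$\bar J$ are the points of $S$ \cite{LL99}, so Theorem \ref{equiv}
applies with $U=\HH$.
\finpf

This covers projections onto closed convex sets that are symmetric about
the origin. The exceptional null set cannot be removed, since products
of projections onto three subspaces can diverge \cite{KP17}.

The operators in Theorem \ref{sharp} need not satisfy (H3), and that
theorem concerns a single starting point and a finite time. One might
therefore hope that, under (H1)--(H3), averaging still has the better
worst-case asymptotic rate. Our last result rules this out.

\begin{prop}\label{halfplanes}
There are four operators on $\R^2$ satisfying {\rm (H1)--(H3)} at the
origin, and constants $C>0$ and $0<\mu<\beta^2<1$, such that
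$b_k(x)^2\leq C\mu^kd(x,S)^2$ for all $x$ and $k$, while
$a_k(x)=\beta^kd(x,S)>0$ for all $k$ and all $x=(s,0)$ with $s>0$.
\end{prop}

\pf For small $\theta>0$, take the normal cone mappings of the
half-planes
$$
C_j^\pm=\{(s,t):\ \pm t\cos j\theta\geq s\sin j\theta\},\qquad j=1,2.
$$
Their resolvents are the projections onto these sets. Normal cone
mappings are metrically subregular for $0$ with modulus zero, so (H1)
and (H3) hold for small $\bar\gamma$. Hoffman's error bound for linear
inequalities \cite{Hof52} gives (H2). Here
$S=\{(s,t):|t|\leq-s\tan\theta\}$, and $d(x,S)=\|x\|$ whenever the polar
angle of $x$ lies in $[-2\theta,2\theta]$.

If $x=(s,0)$ with $s>0$, then $\bar Jx=\beta x$, where
$\beta=\frac12(\cos^2\theta+\cos^22\theta)$. This gives the formula for
$a_k$, and
$$
\beta^2=1-5\theta^2+O(\theta^4).
$$

Let $R_j$ be the union of the two rays at angles $\pm j\theta$. Each
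projection either fixes a point of $R_1\cup R_2$ or moves it to another
of these four rays, multiplying its norm by the cosine of the angle
between the rays. Listing the cases shows that, for $x\in R_j$,
$b_k(x)^2$ is $\|x\|^2$ times the $j$th entry of $W^k(1,1)^T$, where
\begin{align*}
W&=\frac14\begin{pmatrix}1+\cos^22\theta&\cos^2\theta+\cos^23\theta\\
\cos^23\theta&2+\cos^24\theta\end{pmatrix}\\
&=\frac14\begin{pmatrix}2&2\\1&3\end{pmatrix}
-\frac{\theta^2}4\begin{pmatrix}4&10\\9&16\end{pmatrix}+O(\theta^4).
\end{align*}
At $\theta=0$, the largest eigenvalue is $1$. It is simple, with right
eigenvector $(1,1)^T$ and left eigenvector $(\frac13,\frac23)$. The
Perron eigenvalue of $W$ is therefore
$$
\mu=1-\frac{\theta^2}4\Big(\frac{14}3+\frac{50}3\Big)+O(\theta^4)
=1-\frac{16}3\theta^2+O(\theta^4).
$$
Fix $\theta$ so small that $3/4<\mu<\beta^2$. Then
$b_k(x)^2\leq C_0\mu^kd(x,S)^2$ on $Z:=R_1\cup R_2\cup S$, for some
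constant $C_0$.

Now let $x$ be arbitrary. A point outside $S$ is moved with probability
at least $1/4$ at each step. Its first move takes it to the boundary of
one of the half-planes, hence into $Z$ or onto a ray at angle
$\pi\pm2\theta$. A non-zero point of such a ray lies outside only one
half-plane, and projecting onto that half-plane takes it into $S$. So at
most two moves are needed to reach $Z$, and the hitting time $\nu$ of
$Z$ satisfies $\Prob(\nu>k)\leq(k+1)(3/4)^k$. Since $d(X_k,S)$ never
increases,
$$
b_k(x)^2\leq d(x,S)^2\Big(\Prob(\nu>k)
+C_0\sum_{l=0}^k\Prob(\nu=l)\,\mu^{k-l}\Big)\leq C\mu^kd(x,S)^2,
$$
where the last step uses $\mu>3/4$.
\finpf

Thus, even under the assumptions of \cite{Lev09}, the barycentric error
can exceed the worst-case randomized error by a factor that grows
exponentially in $k$. We have not determined the best constant in the
first assertion of Theorem \ref{equiv}, nor how much smaller than
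$\Omega$ the attainable region becomes when $m$ is fixed or the
resolvents are projections.

\end{document}
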